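# ON THE NUMBER OF BRANCHINGS NEEDED TO REACH SECOND-ORDER STATIONARITY IN UNCONSTRAINED OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Efficient methods with second-order guarantees either branch, as in the hard case of trust-region and regularization subproblems, or draw random numbers. We determine how much of this is necessary for functions of $n\ge2$ variables with $L$-Lipschitz Hessian and a given bound on the initial optimality gap. For small $\varepsilon$, finding a point with gradient norm at most $\varepsilon$ and Hessian eigenvalues at least $-\sqrt{L\varepsilon}$ requires $\Omega(\min\{n,\varepsilon^{-3/2}\})$ binary tests or random bits in the worst case. This holds even if evaluations and all continuous operations are free. We give upper and lower bounds on the number of tests that differ by a factor $O(\log n)$. In particular, a deterministic method whose iterates depend continuously on the objective function needs $2^{\Omega(\min\{n,\varepsilon^{-3/2}\})}$ iterations, although one such method reaches first-order stationarity in $O(\varepsilon^{-3/2})$ iterations. We also prove that every rule that selects second-order points has, at some function, exponentially many separated answers under arbitrarily small perturbations.

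**Key words.** Unconstrained minimization, second-order stationarity, hard case, topological complexity, lower bounds.

**AMS subject classifications.** 90C30, 90C60, 65K05, 68Q17, 55M30.

## 1. Introduction.

Given $L>0$ and $\Delta>0$, let $\mathcal F$ be the class of twice differentiable functions $f:\mathbb R^n\to\mathbb R$ whose Hessian is $L$-Lipschitz and for which $f(0)-\inf f\le\Delta$. We call $x$ a *solution* for $f$ if

$$\|\nabla f(x)\|\le\varepsilon_g\quad\text{and}\quad\lambda_1(\nabla^2f(x))\ge-\varepsilon_{\rm H},\tag{1}$$

where $\varepsilon_g,\varepsilon_{\rm H}>0$ and $\lambda_1$ is the smallest eigenvalue. Our bounds are expressed in terms of

$$T_g=\frac{\Delta\sqrt L}{\varepsilon_g^{3/2}},\qquad T_{\rm H}=\frac{\Delta L^2}{\varepsilon_{\rm H}^3},\qquad T=\min\{T_g,T_{\rm H}\},\qquad N=\min\{n,T\}.$$

For the customary choice $\varepsilon_{\rm H}=\sqrt{L\varepsilon_g}$, one has $T_g=T_{\rm H}=T$.

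The evaluation complexity of (1) is well understood. Cubic regularization [4, 17], a modified trust-region method [6], and the quadratic regularization with cubic descent of Birgin and Martínez [2] need $O(\varepsilon_g^{-3/2}+\varepsilon_{\rm H}^{-3})$ evaluations. Neither exponent can be improved in high dimension [1, 3]. So, with the customary tolerances and access to Hessians, the second condition in (1) does not change the order of the cost. The situation is similar for functions given by circuits, where the first-order and second-order problems are both PLS-complete [12, 14].

Yet the second condition leaves a visible mark on algorithms. In the hard case [16], the gradient does not indicate which direction of negative curvature to follow, and a discontinuous choice is made. Much of the method of [2] is devoted to this choice. Section 7.2 of that paper shows that diagonally regularized Newton iterations that omit it may remain in a subspace that contains no second-order point. Other methods replace the choice by random perturbations [13], without which gradient descent may take exponential time [10].

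These failures concern particular methods. They leave open the possibility that a few well-placed choices, or a fixed sequence of perturbations, or a short random seed, might suffice for a better method. How many discontinuous decisions does second-order stationarity really require?

We answer this question up to a logarithmic factor. Let $\mathcal T$ be the least worst-case number of binary tests with which a solution can be computed for every $f\in\mathcal F$, when all continuous operations on $f$ are free. For $n\ge2$, $\varepsilon_g\le\varepsilon_{\rm H}^2/L$, and $T$ larger than an absolute constant, we prove that

$$c\,N\log_2(2T/N)\ \le\ \mathcal T\ \le\ C\,N\log_2(n+T_g).\tag{2}$$

The lower bound needs no relation between the tolerances, and it also applies to the number of tests plus the number of random bits. By contrast, $\lceil\log_2(10T_g+1)\rceil$ tests suffice for first-order stationarity, with the optimal order of evaluations. In high dimension, the two problems are therefore separated exponentially.

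The idea of counting tests and bounding their number by topology is due to Smale [19], who used the genus of Schwarz [18] to study polynomial root finding; see also Vassiliev [20]. Our topological tool is a Borsuk–Ulam theorem for binary trees that appears in the work of Gromov [11] and Memarian [15]. Related arguments limit replicability in learning theory [5, 9]. We know of no earlier lower bound on the number of tests for (1).

The main new ingredient is analytic. We construct functions whose solutions fall into $2^h$ separated clusters, which are permuted as the function varies, while the dimension and the optimality gap grow only linearly in $h$. As in [3], some variables switch on the terms that govern later variables. Here, however, each term depends on all earlier decisions, and a multiscale construction is needed to keep the Lipschitz constant of the Hessian bounded.

Section 2 fixes the model of computation, and section 3 gives the upper bounds. The difficult functions are constructed in section 4. The lower bounds are proved in section 5, and their consequences for stability in section 6. Section 7 discusses limitations and open questions.

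**Notation.** Norms are Euclidean or spectral. We write $g=\nabla f$ and $H=\nabla^2f$, and list eigenvalues as $\lambda_1\le\dots\le\lambda_n$. The unit circle of $\mathbb C=\mathbb R^2$ is $\mathbb S$. For a smooth function $G$, we let $|G|_i$ be the supremum of the absolute values of its $i$th derivatives along lines traversed at unit speed. By polarization, $\nabla^2G$ is Lipschitz with constant at most $5|G|_3$. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences.

## 2. Model of computation.

We give $\mathcal F$ the topology of uniform convergence on $\mathbb R^n$ of $f$, $g$, and $H$.

**Definition 2.1.** *An algorithm with $t$ tests and $M$ outputs is a binary tree of depth at most $t$, which every $f\in\mathcal F$ enters at the root. Each internal node carries a real function $\tau$, continuous on the set of inputs that reach the node. It sends $f$ to one child if $\tau(f)\le0$ and to the other child otherwise. Each leaf carries $M$ maps into $\mathbb R^n$, continuous on the set of inputs that reach the leaf. The algorithm succeeds on $f$ if at least one of its $M$ outputs is a solution for $f$.*

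*An algorithm that also uses $r$ random bits is a collection of $2^r$ such trees. It succeeds on $f$ if at least one of the trees does.*

The number $\mathcal T$ in (2) is the least $t$ for which an algorithm with $M=1$ and $r=0$ succeeds on all of $\mathcal F$.

Evaluating $f$, $g$, and $H$ at previously computed points is a continuous operation. So are solving nonsingular linear systems, computing eigenvalues and continuous functions of symmetric matrices, and taking maxima and minima. The model even allows free access to quantities such as $\inf f$. A randomized algorithm is only asked to succeed with positive probability.

We will repeatedly use *bisection*. If one of the continuous quantities $\tau_1,\dots,\tau_k$ is known to be nonpositive, the first such quantity can be located by $\lceil\log_2k\rceil$ tests of the form $\min_{i\le j}\tau_i\le0$. The first positive quantity can be located in the same way, using maxima. As an example, we bound the cost of the basic operation of the hard case.

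**Lemma 2.1.** *A unit eigenvector for the smallest eigenvalue of a symmetric $n\times n$ matrix can be computed with $2\lceil\log_2n\rceil$ tests.*

*Proof.* Bisection on $\lambda_n-\lambda_1,\dots,\lambda_1-\lambda_1$ determines the multiplicity of $\lambda_1$. On the matrices with that multiplicity, the orthogonal projector onto the eigenspace is continuous. A second bisection finds a positive diagonal entry of the projector, and we normalize the corresponding column. ∎

## 3. Algorithms with few tests.

We begin with a step that depends continuously on $g$ and $H$ and always satisfies the cubic descent condition of [2]. Set $\mu=\sqrt{L\varepsilon_g}$ and $\eta=\mu/(2L)$. At a point $x$, define

$$B=(H^2+\mu^2I)^{1/2},\qquad w=-B^{-1}g,\qquad s=\frac{\eta\,w}{\max\{\eta,\|w\|\}},\qquad d=B^{-1}Hw.\tag{3}$$

The direction $w$ is a regularized form of the saddle-free Newton direction [7]. A regularized saddle-free method with perturbations and complexity $O(\varepsilon^{-3/2})$ is analyzed in [8]. We use $s$ to move and $d$ only to propose an answer.

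**Lemma 3.1.** *For $f\in\mathcal F$ and $x\in\mathbb R^n$, we have $f(x+s)\le f(x)-\frac56L\|s\|^3$. If $\|w\|>\eta$, this decrease is at least $\Delta/(10T_g)$. If $\|w\|\le\eta$, then $\|d\|\le\eta$ and $\|g(x+d)\|\le\varepsilon_g$.*

*Proof.* Write $s=\beta w$ with $0<\beta\le1$. Since $H\preceq B$, $\mu I\preceq B$, and $\|s\|\le\eta$,

$$g^Ts+\tfrac12s^THs\le(-\beta+\tfrac12\beta^2)\,w^TBw\le-\tfrac12\mu\|s\|^2\le-L\|s\|^3.$$

The Taylor remainder is at most $L\|s\|^3/6$, which gives the first claim. If $\|w\|>\eta$, then $\|s\|=\eta$, and the decrease is at least $\frac5{48}\Delta/T_g$.

Finally, $\|B^{-1}H\|\le1$ and $g+Hd=-\mu^2B^{-1}w$. Hence $\|w\|\le\eta$ implies $\|d\|\le\eta$ and $\|g(x+d)\|\le\mu\eta+L\eta^2/2=\frac58\varepsilon_g$. ∎

**Algorithm 3.1.** *Given $x^0$, generate the iterates $x^{k+1}=x^k+s(x^k)$ and the candidates $x^k+d(x^k)$ for $k=0,1,\dots$*

**Theorem 3.1.** *Let $f\in\mathcal F$ and $x^0=0$. Each candidate of Algorithm 3.1 depends continuously on $f$, and one of the first $\lfloor10T_g\rfloor+1$ candidates has gradient norm at most $\varepsilon_g$. Such a candidate can be selected with $\lceil\log_2(10T_g+1)\rceil$ tests.*

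*Proof.* Continuity follows from (3). If $\|w(x^k)\|>\eta$ for all $k\le\lfloor10T_g\rfloor$, then Lemma 3.1 gives a total decrease larger than $\Delta$, which is impossible. Bisection locates an index with $\|w(x^k)\|\le\eta$. ∎

For second-order stationarity, we alternate runs of Algorithm 3.1 with choices of a direction of negative curvature.

**Algorithm 3.2.** *Start with $x=0$.*

**Step 1.** *Run Algorithm 3.1 from $x^0=x$. For $a=0,1,\dots$, test whether $\min_{k<2^a}\|w(x^k)\|\le\eta$. Once this holds, use bisection to find the first $j$ with $\|w(x^j)\|\le\eta$. Set $x\leftarrow x^j$.*

**Step 2.** *If $\lambda_1(H(x))\ge-\varepsilon_{\rm H}/2$, return $x+d(x)$.*

**Step 3.** *Let $P$ be the positive semidefinite part of $-H(x)-(\varepsilon_{\rm H}/4)I$. Find a positive diagonal entry of $P$ by bisection, and let $u$ be the corresponding column, normalized. Replace $u$ by $-u$ if $g(x)^Tu>0$. Set $x\leftarrow x+\varepsilon_{\rm H}u/(2L)$ and go to Step 1.*

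**Theorem 3.2.** *Suppose that $\varepsilon_g\le\varepsilon_{\rm H}^2/L$ and $T_{\rm H}\ge1$. For every $f\in\mathcal F$, Algorithm 3.2 returns a solution using $O(T_g)$ evaluations of $g$ and $H$ and $O(T_{\rm H}\log_2(2nT_g/T_{\rm H}))$ tests.*

*Proof.* A point returned at Step 2 is a solution, by Lemma 3.1 and the inequality $L\eta\le\varepsilon_{\rm H}/2$.

At Step 3 we have $P\ne0$ and $u^THu\le-\varepsilon_{\rm H}/4$. Therefore $f$ decreases by at least

$$\left(\tfrac1{32}-\tfrac1{48}\right)\varepsilon_{\rm H}^3/L^2=\Delta/(96T_{\rm H}).$$

It follows that Step 1 is executed at most $97T_{\rm H}$ times. By Lemma 3.1, the indices $j$ found in these executions add up to at most $10T_g$.

A pass through Steps 1–3 uses at most $2(j+1)$ evaluations and at most $2\lceil\log_2(j+1)\rceil+\lceil\log_2n\rceil+3$ tests. Put $Q=T_g/T_{\rm H}\ge1$. Summing over the passes, and using $\log_2(j+1)\le\log_2Q+(j+1)/Q$, gives both bounds. ∎

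When $n$ is small, further tests can be saved at the price of many more evaluations.

**Theorem 3.3.** *If $\varepsilon_g\le\varepsilon_{\rm H}^2/L$ and $T_g\ge1$, then $\mathcal T\le\lceil n\log_2(257T_g)\rceil$.*

*Proof.* Rescale so that $L=\varepsilon_g=1$. Then $\Delta=T_g$, $\varepsilon_{\rm H}\ge1$, $\mu=1$, and $\eta=1/2$. A global minimizer $x^*$ of $f(x)+\|x\|^2/(256T_g)$ satisfies

$$\|x^*\|\le16T_g,\qquad\|g(x^*)\|\le1/8,\qquad\lambda_1(H(x^*))\ge-1/8.$$

Fix a $\frac18$-net of the ball of radius $16T_g$ with at most $(257T_g)^n$ points. At a net point $x$ within $1/8$ of $x^*$, we have $\|g(x)-H(x)(x-x^*)\|\le\frac18+\frac1{128}$. Since $\|B^{-1}\|\le1$ and $\|B^{-1}H\|\le1$, this point satisfies

$$\max\{\|w(x)\|,\,-\lambda_1(H(x))\}\le1/2.$$

Bisection finds a net point with this property. By Lemma 3.1, $x+d(x)$ is then a solution. ∎

## 4. A family of difficult functions.

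We first describe a space of finite sets from which it is difficult to select an element continuously. We then build functions for which any solution determines such an element.

### 4.1. Constellations.

Let $\mathcal V$ be the set of words of length less than $h$ over $\{-1,1\}$, including the empty word. Thus $|\mathcal V|=2^h-1$. For $\theta\in\mathbb S^{\mathcal V}$ and $\alpha\in\{-1,1\}^h$, define $z^\alpha(\theta)\in\mathbb S^h$ by

$$z^\alpha_j(\theta)=\alpha_j\,\theta_{\alpha_1\dots\alpha_{j-1}},\qquad j=1,\dots,h.$$

The set $Z(\theta)$ of these $2^h$ points is a *constellation of height $h$*. In words, once the first $j-1$ coordinates of a member are fixed, the possible values of the $j$th coordinate form an antipodal pair.

Let $\mathcal Z_h$ be the space of constellations with the Hausdorff metric. Let $\mathcal E_h=\{(Z,z):z\in Z\in\mathcal Z_h\}$, with the product metric. The next lemma is a case of the Borsuk–Ulam theorem in [11, 15]. We include its short proof.

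**Lemma 4.1.** *For every continuous $\Psi:\mathcal E_h\to\mathbb R$, there exists $Z\in\mathcal Z_h$ such that $\Psi(Z,\cdot)$ is constant on $Z$.*

*Proof.* Let $\Pi$ be the group of permutations of $\{-1,1\}^h$ that preserve the lengths of common prefixes. It acts on the torus $\mathbb S^{\mathcal V}$ by the rule $z^{\pi(\alpha)}(\pi\theta)=z^\alpha(\theta)$. Each $\pi$ permutes the coordinates of $\theta$ and changes some of their signs. The action is free because the points $z^\alpha(\theta)$ are distinct, and its orbits are the fibers of $\theta\mapsto Z(\theta)$. Hence $\mathcal Z_h=\mathbb S^{\mathcal V}/\Pi$ is a compact smooth manifold without boundary, of dimension $2^h-1$.

The real functions on $Z$ with zero sum form a vector bundle of rank $2^h-1$ over $\mathcal Z_h$. Subtracting from $\Psi(Z,\cdot)$ its mean gives a continuous section. We must show that this section vanishes somewhere.

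Consider the smooth section given by $z\mapsto\sum_j\operatorname{Re}z_j$. In terms of $\xi_v=\operatorname{Re}\theta_v$, it is the linear map

$$\xi\longmapsto\Big(\sum_{j=1}^h\alpha_j\,\xi_{\alpha_1\dots\alpha_{j-1}}\Big)_{\alpha\in\{-1,1\}^h}.$$

This map is injective. Indeed, if its value is zero, then comparing words that differ only in the last letter shows that $\xi_v=0$ for all $v$ of length $h-1$, and the argument repeats for shorter words. By a dimension count, the map is an isomorphism onto the vectors with zero sum.

The section therefore has exactly one zero, namely $Z=\{\mathrm i,-\mathrm i\}^h$. This zero is transversal, because the $\xi_v$ are local coordinates near it. The parity of the number of zeros is the same for all smooth sections transversal to the zero section. A continuous section without zeros could be approximated by a smooth one without zeros, so no such section exists. ∎

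To store the members of a constellation in few variables, fix an integer $q\ge1$ and a number $R\ge100$. Put $\ell=\lceil h/q\rceil$, and set $z_j=0$ for $j>h$. The *code* with parameters $(h,q,R)$ is the map $e:\mathbb S^h\to\mathbb R^{2\ell}$ with complex components

$$e_i(z)=3R\sum_{j=1}^q3^{q-j}z_{(i-1)q+j},\qquad i=1,\dots,\ell.$$

Two distinct members $z,z'$ of a constellation are antipodal at the first coordinate where they differ. Since $2\cdot3^k-2\sum_{0\le i<k}3^i\ge2$, we obtain

$$\|e(z)-e(z')\|\ge6R.\tag{4}$$

Moreover,

$$\|e(z)\|\le W:=2R\,3^q\sqrt\ell,\qquad\text{and}\qquad 6R\le W.\tag{5}$$

### 4.2. Blocks.

Call $x$ *near-stationary* for $G$ if $\|\nabla G(x)\|\le1/10$ and $\lambda_1(\nabla^2G(x))\ge-1/10$. This property persists when some of the variables are frozen at their current values.

Fix a nondecreasing $C^\infty$ function $\sigma$ that equals $0$ on $(-\infty,0]$, equals $1$ on $[1,\infty)$, and satisfies $\sigma(\xi)=\xi$ on $[\frac14,\frac34]$. On any Euclidean space, define

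$$\rho(y)=\sqrt{1+\|y\|^2},\qquad\chi_R(y)=\sigma\Big(2-\frac{\|y\|}R\Big),\qquad\omega_R(y)=-2\int_{\|y\|}^\infty\sigma(\xi-1)\,\sigma(3R-\xi)\,d\xi.$$

For $R\ge100$, these $C^\infty$ functions have the following properties. The constants do not depend on the dimension, since the functions are radial.

- The *cone* $\rho$ satisfies $\|\nabla\rho\|\le1$, $0\preceq\nabla^2\rho\preceq I$, and $|\rho|_3\le C$. For $\|y\|\ge100$, we have $\|\nabla\rho(y)\|\ge0.99$ and $\nabla^2\rho(y)\preceq0.01I$.
- The *gate* $\chi_R$ is radially nonincreasing. It equals $1$ for $\|y\|\le R$ and $0$ for $\|y\|\ge2R$. Also, $|\chi_R|_i\le C/R^i$ for $i=1,2,3$.
- The *well* $\omega_R$ takes values in $[-6R,0]$, vanishes for $\|y\|\ge3R$, and satisfies $|\omega_R|_3\le C$. For $\|y\|\ge2$, its radial derivative is $2\sigma(3R-\|y\|)$.

**Definition 4.1.** *A block of height $h$, dimension $\nu$, scale $R\ge100$, depth $D$, and smoothness $\Lambda$ consists of the following data.*

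*(a) A partition of the coordinates of $x\in\mathbb R^\nu$ into groups. The last group, $y(x)$, is called the output. We write $\Phi(x)$ for the sum of the values of $\rho$ on the groups.*

*(b) A continuous map $e$ from $\mathbb S^h$ to the output space that satisfies (4) on every constellation.*

*(c) Functions $F_Z:\mathbb R^\nu\to[-D,0]$ of class $C^\infty$, with $|F_Z|_3\le\Lambda$, that depend continuously on $Z\in\mathcal Z_h$ in the supremum norm.*

*These data must have the trapping property: for every $Z$ and all numbers $\gamma_z\ge0$, every near-stationary point $x$ of*

$$\Phi(x)+F_Z(x)-\sum_{z\in Z}\gamma_z\,\chi_R(y(x)-e(z))\tag{6}$$

*satisfies $\|y(x)-e(z)\|<R$ for some $z\in Z$.*

The arbitrary coefficients $\gamma_z$ will represent the influence of later variables. Below, $\Lambda_0\ge1$ is a sufficiently large absolute constant. The first block is planar.

**Lemma 4.2.** *For every integer $q\ge1$ and every $R\ge\max\{100,q\}$, there is a block of height $q$, dimension $2$, scale $R$, depth $4R\,3^q$, and smoothness $\Lambda_0$.*

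*Proof.* Use a single group $y\in\mathbb R^2$ and the code with parameters $(q,q,R)$, so that $W=2R\,3^q$. Write $\rho_z(y)=\rho(y-e(z))$ and define

$$U=-\log\Big(2^{-q}\sum_{z\in Z}\exp(-\rho_z)\Big),\qquad F_Z=U-\rho-W.$$

Since $\rho$ is $1$-Lipschitz, $F_Z$ takes values in $[-2W,0]$ and depends continuously on $Z$ in the supremum norm.

Let $\mathbb E$ denote the average over $z\in Z$ with weights proportional to $\exp(-\rho_z(y))$. Along any line,

$$U'=\mathbb E\rho_z',\qquad U''=\mathbb E\rho_z''-\operatorname{Var}(\rho_z'),$$

$$U'''=\mathbb E\rho_z'''-3\operatorname{Cov}(\rho_z',\rho_z'')+\mathbb E(\rho_z'-\mathbb E\rho_z')^3.$$

Hence $|F_Z|_3\le\Lambda_0$.

Now let $y$ be at distance at least $R$ from every $e(z)$. We show that $y$ is not near-stationary for (6).

Suppose first that $\|y-e(z)\|\le2R$ for some $z$. By (4), the total weight of the other members of $Z$ is at most $2^q\exp(1-2R)<0.01$. The derivative of $U$ along the unit vector from $e(z)$ toward $y$ is then at least $0.99^2-0.01$. The gate terms contribute a nonnegative amount in this direction, so the gradient of (6) has norm larger than $1/10$.

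Otherwise, all gates vanish near $y$. If $\|\nabla U(y)\|\le1/10$, then

$$\operatorname{tr}\nabla^2U=\mathbb E\operatorname{tr}\nabla^2\rho_z-\mathbb E\|\nabla\rho_z\|^2+\|\nabla U\|^2\le0.02-0.98+0.01.$$

As the dimension is $2$, this gives $\lambda_1(\nabla^2U(y))<-1/10$. ∎

The depth of this block is exponential in its height. To obtain linear growth, we connect several blocks in series and then copy their outputs into a new group of variables, which may have a larger scale.

**Lemma 4.3.** *Suppose that there is a block of height $h$, dimension $\nu$, scale $R$, depth $D$, and smoothness $\Lambda\ge\Lambda_0$. Let $b,q'\ge1$ be integers, let $R'\ge100$, and put*

$$\ell'=\lceil bh/q'\rceil,\qquad W'=2R'3^{q'}\sqrt{\ell'},\qquad D'=bD+3W'.$$

*Then there is a block of height $bh$, dimension $b\nu+2\ell'$, scale $R'$, depth $D'$, and smoothness $\Lambda\exp\big(Cb\,(D')^{1/3}/R\big)$.*

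*Proof. Construction.* The variables are $x^1,\dots,x^b\in\mathbb R^\nu$, each partitioned as in the given block, and a new output $y'\in\mathbb R^{2\ell'}$. Let $e'$ be the code with parameters $(bh,q',R')$. Fix $Z\in\mathcal Z_{bh}$. For $z\in Z$, define

$$V_z(y')=\rho(y'-e'(z))-\rho(y')-W'+\sum_{\bar z\in Z}\omega_{R'}(y'-e'(\bar z)).\tag{7}$$

By (4), at most one well is nonzero at any point. Together with (5), this gives $-3W'\le V_z\le0$ and $|V_z|_3\le\Lambda_0$.

Let $a$ consist of the first $jh$ coordinates of a member of $Z$, where $0\le j<b$. The possible values of the next $h$ coordinates form a constellation $Z^a\in\mathcal Z_h$. Writing $av$ for concatenation, define by backward recursion on $j$

$$V_a(x^{j+1},\dots,x^b,y')=F_{Z^a}(x^{j+1})+\sum_{v\in Z^a}\chi_R\big(y(x^{j+1})-e(v)\big)\,V_{av}(x^{j+2},\dots,x^b,y').\tag{8}$$

The new function is $F'_Z=V_\emptyset$.

Near any point, at most one gate in (8) is nonzero. Therefore $-D'\le V_a\le0$ for every $a$. If $Z=Z(\theta)$, each term depends continuously on $\theta$ in the supremum norm. The function $F'_Z$ depends only on the set $Z$, so it is continuous on the quotient $\mathcal Z_{bh}$.

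*Smoothness.* Central differences with step $\delta$ give, for any smooth $G$,

$$|G|_1\le|G|_0/\delta+|G|_3\,\delta^2/6,\qquad|G|_2\le4|G|_0/\delta^2+|G|_3\,\delta/3.$$

Taking $\delta=A^{1/3}$, we see that if $|G|_0\le A$, $|G|_3\le\bar\Lambda$, and $\bar\Lambda\ge1$, then

$$|G|_1\le2\bar\Lambda A^{2/3}\qquad\text{and}\qquad|G|_2\le5\bar\Lambda A^{1/3}.\tag{9}$$

Suppose that $|V_{av}|_3\le\bar\Lambda$ for all $v$, where $\bar\Lambda\ge\Lambda$, and put $\beta=(D')^{1/3}/R$. Split a unit direction as $(u_1,u_2)$, with $u_1$ corresponding to $x^{j+1}$, and differentiate (8) three times in this direction.

The terms in which the gate is not differentiated contribute at most $\Lambda\|u_1\|^3+\bar\Lambda\|u_2\|^3\le\bar\Lambda$. By (9), the other terms contribute at most $C\bar\Lambda(\beta+\beta^2+\beta^3)$. Thus $|V_a|_3\le\bar\Lambda\exp(C\beta)$. Applying this estimate $b$ times gives the stated smoothness.

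*Trapping.* Consider a near-stationary point of the function (6) associated with the new data. Suppose that we have found a prefix $a=v_1\dots v_j$ of a member of $Z$, with $0\le j<b$, such that $\|y(x^i)-e(v_i)\|<R$ for $i\le j$. The corresponding gates equal $1$, and the competing gates vanish. When all variables except $x^{j+1}$ are frozen, the function is therefore a constant plus

$$\Phi(x^{j+1})+F_{Z^a}(x^{j+1})-\sum_{v\in Z^a}(-V_{av})\,\chi_R\big(y(x^{j+1})-e(v)\big).$$

Since $-V_{av}\ge0$, the trapping property of the given block extends the prefix. After $b$ steps we obtain a member $z\in Z$.

Freezing $x^1,\dots,x^b$ and using (7), we find that $y'$ is near-stationary for

$$\rho(y'-e'(z))+\sum_{\bar z\in Z}\big(\omega_{R'}-\gamma_{\bar z}\chi_{R'}\big)(y'-e'(\bar z)).\tag{10}$$

Let $e'(\bar z)$ be a code point nearest to $y'$, and let $\delta$ be their distance. Suppose that $\delta\ge R'$. Then the first term of (10) has gradient norm in $[0.99,1]$ and Hessian at most $0.01I$. There are three cases.

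If $\delta\ge3R'$, the sum in (10) has zero gradient. The total gradient has norm at least $0.99$.

If $R'\le\delta\le3R'-1$, only the term of $\bar z$ contributes to the sum, and its radial derivative is at least $2$. The total gradient has norm at least $1$.

If $3R'-1<\delta<3R'$, all gates vanish near $y'$, and the gradient of the sum has norm $2\sigma(3R'-\delta)$. Near-stationarity forces this number into $[0.89,1.1]$, so $\sigma'(3R'-\delta)=1$. The second derivative of (10) in the radial direction from $e'(\bar z)$ is then at most $-2+0.01$.

Each case contradicts near-stationarity. Hence $\delta<R'$. ∎

The last step does not assert that $\bar z=z$. Allowing the output to settle in any of the wells is what permits later gates to read the new output alone, at its own scale, and to ignore $x^1,\dots,x^b$.

### 4.3. Choice of the scales.

Copying $m$ planar outputs at scale $R$ adds roughly $R\sqrt m$ to the depth. On the other hand, a gate that controls a depth of order $m$ needs $R$ to be much larger than $m^{1/3}$. Both costs are summable if $R$ grows like a power of $m$ with exponent between $1/3$ and $1/2$.

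**Lemma 4.4.** *There is an absolute constant $C_1\ge1$ with the following property. For all integers $m\ge1$ and $p\ge40$, there is a block of height at least $pm/160$, dimension at most $C_1m$, depth at most $C_1m2^p$, and smoothness at most $C_1$. If $m=1$, its dimension can be taken to be $2$.*

*Proof.* Starting with $p_0=p$, define

$$q_k=\lfloor p_k/40\rfloor,\qquad p_{k+1}=p_k+q_k,\qquad P_k=2^{p_k},\qquad R_k=P_k^{5/12},\qquad m_k=P_k/P_0.$$

Let $\mathcal B_0$ be the block of Lemma 4.2 with $q=q_0$ and $R=R_0$. Obtain $\mathcal B_{k+1}$ from $\mathcal B_k$ by Lemma 4.3, with $b=2^{q_k}$, $q'=q_{k+1}$, and $R'=R_{k+1}$.

Then $\mathcal B_k$ has height $q_0m_k$. Its output consists of $\ell_k=\lceil q_0m_k/q_k\rceil\le m_k$ planes. Denote its dimension, depth, and smoothness by $\nu_k$, $D_k$, and $\Lambda_k$.

Since $3^{1/40}<2^{1/24}$,

$$W_k:=2R_k3^{q_k}\sqrt{\ell_k}\le2P_k^{5/12+1/24+1/2}=2P_k^{23/24}.$$

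The $P_i$ are distinct powers of $2$, so

$$\frac{D_k}{P_k}\le\sum_{i=0}^k\frac{3W_i}{P_i}\le6\sum_{i\ge0}P_i^{-1/24}\le C.$$

Next, $q_i\ge p_i/80$ implies $p_i\ge(81/80)^ip_0$, and hence $q_0/q_i\le2(80/81)^i$. Also, $m_i\ge2^i$. Therefore

$$\frac{\nu_k}{m_k}=2\sum_{i=0}^k\frac{\ell_i}{m_i}\le2\sum_{i\ge0}\Big(\frac{q_0}{q_i}+\frac1{m_i}\Big)\le C.$$

Finally, using $2^{q_i}\le P_i^{1/40}$,

$$\log\frac{\Lambda_k}{\Lambda_0}\le C\sum_{i\ge0}\frac{2^{q_i}(2^{q_i}P_i)^{1/3}}{R_i}\le C\sum_{i\ge0}P_i^{-1/20}\le C.\tag{11}$$

If $m=1$, take $\mathcal B_0$. Otherwise, choose $k$ with $m_k\le m<m_{k+1}$. Apply Lemma 4.3 to $\mathcal B_k$ with $b=\lfloor m/m_k\rfloor<2^{q_k}$, $q'=q_k$, and $R'=R_k$.

The resulting height is $q_0bm_k\ge pm/160$. Since $\ell'\le b\ell_k$ and $W'\le bW_k$, the dimension is at most $Cm$ and the depth is at most $CbP_k\le Cm2^p$. The logarithm of the smoothness increases by at most $CP_k^{-1/20}$, as in (11). ∎

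It remains to rescale these blocks so that they belong to $\mathcal F$.

**Theorem 4.1.** *There are absolute constants $c_0>0$ and $T_0\ge1$ such that the following holds whenever $n\ge2$ and $T\ge T_0$. There exist an integer*

$$h\ge c_0N\log_2(2T/N),\tag{12}$$

*a number $R\ge\varepsilon_{\rm H}/L$, a coordinate projection $y$ of $\mathbb R^n$, a continuous map $e$ on $\mathbb S^h$ that satisfies (4), and a continuous family $\{f_Z\}_{Z\in\mathcal Z_h}$ of $C^\infty$ functions in $\mathcal F$, with the following property. Every solution $x$ for $f_Z$ satisfies*

$$\|y(x)-e(z)\|<R\quad\text{for exactly one }z\in Z.\tag{13}$$

*In addition, $\|\nabla^2f_Z\|\le C(\Delta L^2)^{1/3}$ everywhere.*

*Proof.* For a block from Lemma 4.4, let $G_Z=\Phi+F_Z$. The terms of $\Phi$ involve disjoint groups of variables, so $|\Phi|_2\le1$ and $|\Phi|_3\le C$. Thus $\nabla^2G_Z$ is Lipschitz with an absolute constant $C_2\ge1$. Since $\Phi$ is minimized at the origin, $G_Z(0)-\inf G_Z\le C_1m2^p$.

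Put $C_3=1000C_1C_2^2$ and $T_0=2^{40}C_3$, and choose

$$m=\max\big\{1,\lfloor\min\{n/C_1,\,T/T_0\}\rfloor\big\},\qquad p=\lfloor\log_2(T/(C_3m))\rfloor.$$

Then $cN\le m\le N$, $p\ge40$, and the block has dimension $\nu\le n$. Moreover, $\log_2(2T/N)\le p+2+\log_2C_3\le Cp$. This proves (12).

Let $\bar\varepsilon=\max\{\varepsilon_{\rm H},\sqrt{L\varepsilon_g}\}$, so that $T=\Delta L^2/\bar\varepsilon^3$. With $\kappa=10C_2\bar\varepsilon/L$, define

$$f_Z(x)=\frac{L\kappa^3}{C_2}\,G_Z\big((x_1,\dots,x_\nu)/\kappa\big).$$

Its Hessian is $L$-Lipschitz, and $f_Z(0)-\inf f_Z\le C_3m2^p\,\bar\varepsilon^3/L^2\le\Delta$. Hence $f_Z\in\mathcal F$. Applying (9) to differences $F_Z-F_{Z'}$ shows that the family is continuous in the topology of $\mathcal F$.

The rescaling multiplies gradients by $100C_2\bar\varepsilon^2/L\ge10\varepsilon_g$ and Hessians by $10\bar\varepsilon\ge10\varepsilon_{\rm H}$. So a solution for $f_Z$ gives a near-stationary point of $G_Z$. After multiplying $e$ and $R$ by $\kappa$, the trapping property with $\gamma_z=0$ gives (13), and (4) gives uniqueness.

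Finally, (9) yields $\|\nabla^2f_Z\|\le C\bar\varepsilon\,T^{1/3}=C(\Delta L^2)^{1/3}$. ∎

We call the point $z$ in (13) the *label* of the solution $x$.

## 5. Complexity results.

The following lemma turns the equalization property of Lemma 4.1 into a count of continuous pieces. The pieces need not be open, closed, or measurable.

**Lemma 5.1.** *Suppose that $\mathcal Z_h=A_1\cup\dots\cup A_k$, and that for each $i$ there is a continuous map $\zeta_i:A_i\to\mathbb S^h$ with $\zeta_i(Z)\in Z$. Then $k\ge2^h$.*

*Proof.* We may assume that the $A_i$ are nonempty. Let $\delta_i(Z,z)$ be the distance in $\mathcal E_h$ from $(Z,z)$ to the graph of $\zeta_i$. Define

$$\psi_i(Z,z)=\max\Big\{0,\ \min_{z'\in Z\setminus\{z\}}\delta_i(Z,z')-\delta_i(Z,z)\Big\}.$$

Writing $(Z,z)=(Z(\theta),z^\alpha(\theta))$ shows that $\psi_i$ is continuous. For each $Z$, it is positive at no more than one $z\in Z$.

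If $Z\in A_i$ and $z'\ne\zeta_i(Z)$, then continuity of $\zeta_i$ at $Z$ implies $\delta_i(Z,z')>0$. Hence $\psi_i(Z,\zeta_i(Z))>0$.

It follows that, for every $Z$, the function $\Psi(Z,\cdot)=\sum_i\psi_i(Z,\cdot)$ is positive at no fewer than one and no more than $k$ points. By Lemma 4.1, there is a $Z$ on which it is constant. It is then positive at all $2^h$ points of $Z$. ∎

We can now prove the main result.

**Theorem 5.1.** *Let $n\ge2$ and $T\ge T_0$. If an algorithm with $t$ tests, $r$ random bits, and $M$ outputs succeeds on every $f\in\mathcal F$, then*

$$t+r+\log_2M\ \ge\ c_0N\log_2(2T/N).$$

*The same bound holds if success is required only for the $C^\infty$ functions in $\mathcal F$ that satisfy the Hessian bound of Theorem 4.1.*

*Proof.* Take the family of Theorem 4.1. There are at most $2^{t+r}M$ triples $i$ that consist of a tree, one of its leaves, and one output map of that leaf. Let $A_i$ be the set of $Z$ such that $f_Z$ reaches this leaf and this output, $x_i(Z)$, is a solution. By hypothesis, the sets $A_i$ cover $\mathcal Z_h$.

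Let $\zeta_i(Z)$ be the label of $x_i(Z)$. We claim that $\zeta_i$ is continuous on $A_i$. Suppose that $Z_k\to Z$ in $A_i$. Since $x_i$ and $e$ are continuous, every accumulation point $z$ of $\zeta_i(Z_k)$ belongs to $Z$ and satisfies $\|y(x_i(Z))-e(z)\|\le R$. By (4), $z=\zeta_i(Z)$. Compactness of $\mathbb S^h$ proves the claim.

Lemma 5.1 now gives $2^{t+r}M\ge2^h$, and (12) completes the proof. ∎

**Corollary 5.1.** *If $n\ge2$, $T\ge T_0$, and $\varepsilon_g\le\varepsilon_{\rm H}^2/L$, then (2) holds. If, moreover, $\varepsilon_{\rm H}=\sqrt{L\varepsilon_g}$, the two sides of (2) differ by a factor $O(\log n)$, and*

$$cT\le\mathcal T\le CT\log_2n\quad\text{if }n\ge T,\qquad\qquad\mathcal T=\Theta(n\log T)\quad\text{if }T\ge n^2.$$

*Proof.* The lower bound is Theorem 5.1 with $r=0$ and $M=1$. Here $T=T_{\rm H}$, so the upper bound follows from Theorem 3.2 if $n\ge T$ and from Theorem 3.3 otherwise. When $T_g=T$, the ratio $\log_2(n+T)/\log_2(2T/N)$ is bounded if $T\ge n^2$ and is $O(\log n)$ otherwise. ∎

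Thus, with the customary tolerances and $n\ge T$, Algorithm 3.2 uses $O(T)$ evaluations, and its number of tests is within a factor $O(\log n)$ of the best possible. Theorem 5.1 also gives lower bounds on numbers of iterations and of eigenvector computations.

**Corollary 5.2.** *Let $n\ge2$ and $T\ge T_0$.*

*(a) Consider an iterative method with a seed of $r$ bits whose iterates, for each fixed seed, depend continuously on $f$. For every positive integer $M<2^{c_0N-r}$, there exists $f\in\mathcal F$ such that, for every seed, none of the first $M$ iterates is a solution.*

*(b) Consider a deterministic method whose only discontinuous operations are computations of a unit eigenvector for the smallest eigenvalue of a symmetric $n\times n$ matrix. Suppose that it returns a solution for every $f\in\mathcal F$, whichever eigenvectors are supplied. Then it needs at least $c_0N/(2\lceil\log_2n\rceil)$ such computations in the worst case.*

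*Proof.* For (a), apply Theorem 5.1 with $t=0$, taking the iterates as outputs. For (b), supply the eigenvectors by Lemma 2.1 and apply Theorem 5.1 with $r=0$ and $M=1$. ∎

Part (a) covers gradient, momentum, and regularized Newton iterations with continuous parameter rules. It allows arbitrary starting points, restarts, and additive perturbations, provided that they are generated from the seed. In contrast, Theorem 3.1 reaches first-order stationarity with $r=0$ and $M\le10T_g+1$.

## 6. Sensitivity of second-order points.

The results of this section do not depend on the model of section 2. The first one applies to any rule that chooses a solution, whether or not the rule is computable.

**Theorem 6.1.** *Let $n\ge2$ and $T\ge T_0$, and let $h$ be as in Theorem 4.1. Let $\mathcal A:\mathcal F\to\mathbb R^n$ be any map such that $\mathcal A(f)$ is a solution for every $f$. Then there exists $f^*\in\mathcal F$ such that every neighborhood of $f^*$ contains $2^h$ functions whose images under $\mathcal A$ are pairwise more than $\varepsilon_{\rm H}/L$ apart.*

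*Proof.* Let $\zeta(Z)$ be the label of $\mathcal A(f_Z)$, and let $\Psi(Z,z)$ be the distance from $(Z,z)$ to the graph of $\zeta$. This function is continuous. By Lemma 4.1, $\Psi(Z^*,\cdot)$ is constant for some $Z^*$. It vanishes at $\zeta(Z^*)$, so it vanishes on all of $Z^*$.

Consequently, for each $z\in Z^*$, there are constellations $Z$ arbitrarily close to $Z^*$ with $\zeta(Z)$ arbitrarily close to $z$. By (13), we may arrange that $\|y(\mathcal A(f_Z))-e(z)\|<2R$. By (4), the answers obtained for different $z$ are more than $2R$ apart. Take $f^*=f_{Z^*}$. ∎

For the first-order rule of Theorem 3.1, the answers have at most $10T_g+1$ accumulation points as the function tends to any given $f^*$.

The last result concerns repeated runs in the presence of noise, however small.

**Theorem 6.2.** *Let $n\ge2$ and $T\ge T_0$, and let $h$ be as in Theorem 4.1. Consider a measurable algorithm with unrestricted tests and randomness that accesses $f$ only through a bounded number of evaluations of $(f,g,H)$. Suppose that each returned entry carries independent Gaussian noise of a fixed positive variance. Then, for some $f\in\mathcal F$, the probability that two independent runs both return solutions, within distance $\varepsilon_{\rm H}/L$ of each other, is at most $2^{-h}$.*

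*Proof.* As $Z'\to Z$, the total variation distance between the replies for $f_{Z'}$ and $f_Z$ tends to zero, uniformly in the query point. Coupling the replies one at a time shows that the law of the output $X_Z$ is continuous in total variation. Hence

$$\Psi(Z,z)=\mathbb E\,\chi_R\big(y(X_Z)-e(z)\big)$$

is continuous on $\mathcal E_h$. By (4), $\sum_{z\in Z}\Psi(Z,z)\le1$. Lemma 4.1 gives a $Z$ with $\Psi(Z,z)\le2^{-h}$ for all $z\in Z$.

For $f=f_Z$, a run therefore returns a solution with any prescribed label with probability at most $2^{-h}$. Two solutions within distance $\varepsilon_{\rm H}/L\le R$ have the same label, and independence gives the result. ∎

## 7. Final remarks.

Cubic descent and the optimal first-order evaluation complexity can be obtained from an iteration with no hard case at all. For second-order stationarity, discontinuous or random decisions cannot be avoided. With the customary tolerances and in high dimension, their number must be of the same order as the entire iteration bound of [2]. Complete knowledge of the objective function does not reduce this number.

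These are worst-case results, and we have made no attempt to obtain reasonable values of $c_0$ and $T_0$. The family of Theorem 4.1 has exponentially many parameters. This is necessary when continuous operations are free, since a family parametrized by a compact $k$-dimensional manifold can be covered by $k+1$ sets that admit continuous selections (compare [18]).

Two gaps remain. For the customary tolerances and $n\ge T$, we do not know whether the factor $\log n$ in Corollary 5.1 is needed. For $\varepsilon_g>\varepsilon_{\rm H}^2/L$, our lower bound involves $T_g$, and we do not know whether it can be replaced by the larger quantity $T_{\rm H}$.

## REFERENCES

[1] Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, A. Sekhari, and K. Sridharan, *Second-order information in non-convex stochastic optimization: Power and limitations*, in Conference on Learning Theory, 2020, arXiv:2006.13476.

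[2] E. G. Birgin and J. M. Martínez, *The use of quadratic regularization with a cubic descent condition for unconstrained optimization*, SIAM Journal on Optimization, 27 (2017), pp. 1049–1074.

[3] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, *Lower bounds for finding stationary points I*, Mathematical Programming, 184 (2020), pp. 71–120.

[4] C. Cartis, N. I. M. Gould, and Ph. L. Toint, *Complexity bounds for second-order optimality in unconstrained optimization*, Journal of Complexity, 28 (2012), pp. 93–108.

[5] Z. Chase, S. Moran, and A. Yehudayoff, *Stability and replicability in learning*, in IEEE Symposium on Foundations of Computer Science, 2023.

[6] F. E. Curtis, D. P. Robinson, and M. Samadi, *A trust region algorithm with a worst-case iteration complexity of $O(\epsilon^{-3/2})$ for nonconvex optimization*, Mathematical Programming, 162 (2017), pp. 1–32.

[7] Y. N. Dauphin, R. Pascanu, C. Gulcehre, K. Cho, S. Ganguli, and Y. Bengio, *Identifying and attacking the saddle point problem in high-dimensional non-convex optimization*, in Advances in Neural Information Processing Systems, 2014.

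[8] *Regularized saddle-free Newton: A globally convergent and efficient non-convex Newton method*, preprint, arXiv:2612.15946, 2026.

[9] P. Dixon, A. Pavan, J. Vander Woude, and N. V. Vinodchandran, *List and certificate complexities in replicable learning*, in Advances in Neural Information Processing Systems, 2023.

[10] S. S. Du, C. Jin, J. D. Lee, M. I. Jordan, B. Póczos, and A. Singh, *Gradient descent can take exponential time to escape saddle points*, in Advances in Neural Information Processing Systems, 2017.

[11] M. Gromov, *Isoperimetry of waists and concentration of maps*, Geometric and Functional Analysis, 13 (2003), pp. 178–215.

[12] A. Hollender and M. Zampetakis, *The computational complexity of finding stationary points in non-convex optimization*, in Conference on Learning Theory, 2023, arXiv:2310.09157.

[13] C. Jin, R. Ge, P. Netrapalli, S. M. Kakade, and M. I. Jordan, *How to escape saddle points efficiently*, in International Conference on Machine Learning, 2017.

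[14] A. Kontogiannis, V. Pollatos, S. Kanellopoulos, P. Mertikopoulos, A. Pagourtzis, and I. Panageas, *The computational complexity of finding second-order stationary points*, in International Conference on Machine Learning, 2024.

[15] Y. Memarian, *On Gromov's waist of the sphere theorem*, Journal of Topology and Analysis, 3 (2011), pp. 7–36.

[16] J. J. Moré and D. C. Sorensen, *Computing a trust region step*, SIAM Journal on Scientific and Statistical Computing, 4 (1983), pp. 553–572.

[17] Y. Nesterov and B. T. Polyak, *Cubic regularization of Newton method and its global performance*, Mathematical Programming, 108 (2006), pp. 177–205.

[18] A. S. Schwarz, *The genus of a fiber space*, American Mathematical Society Translations, Series 2, 55 (1966), pp. 49–140.

[19] S. Smale, *On the topology of algorithms, I*, Journal of Complexity, 3 (1987), pp. 81–89.

[20] V. A. Vassiliev, *Braid group cohomologies and algorithm complexity*, Functional Analysis and Its Applications, 22 (1988), pp. 182–190.
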